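# A PROJECTION PROOF OF EXPONENTIAL ACCURACY FOR TEMPORAL DECOMPOSITION IN LINEAR-QUADRATIC DYNAMIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Anitescu showed that an overlapping temporal decomposition of a time-varying linear-quadratic problem with box constrained controls has an error that is exponentially small in the overlap. They assume bounded data, uniformly positive definite weights, and uniform controllability of the optimal active sets, both for the full problem and along a segment of boundary data for each subproblem. We give a short, self-contained proof under the same assumptions, with a slightly better rate. It rests on one estimate: the orthogonal projection onto the trajectories that start at zero and use only the free controls has exponentially decaying blocks. Decay forward in time follows from a cost comparison, and decay backward in time follows because the projection is self-adjoint.

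**Key words.** optimal control, temporal decomposition, orthogonal projection, decay of sensitivity

**AMS subject classifications.** 49N10, 49M27, 93B05, 90C31

## 1. Introduction.

Planning models for power systems may span years at hourly resolution. One way to solve them in parallel is to cut the horizon into pieces, extend each piece by a buffer, solve the extended problems independently, and discard the buffers [1]. Xu and Anitescu [14] analyzed this procedure for the problem

$$
\begin{aligned}
\min\quad&\sum_{k=n_1}^{n_2}(x_k-d_k)^TQ_k(x_k-d_k)+\sum_{k=n_1}^{n_2-1}u_k^TR_ku_k\\
\text{s.t.}\quad&x_{k+1}=A_kx_k+B_ku_k,\quad l_k\le u_k\le b_k,\quad n_1\le k<n_2,\\
&x_{n_1}=x^0,
\end{aligned}\tag{1.1}
$$

with states $x_k\in\mathbb R^n$, controls $u_k\in\mathbb R^m$, and references $d_k$. Under the boundedness and controllability conditions restated in Assumptions 2.1 and 3.2 below, they showed that buffers of length $\Omega$ give an error $O(\rho^\Omega)$ in each state and control [14, Proposition 3.9], for an explicit $\rho<1$. Their main theorem bounds the error in the optimal value by $O((n_2-n_1)\rho^\Omega)$ [14, Theorem 3.11]. Our purpose is to prove both statements more simply.

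The original proof solves the problem with a fixed active set by a Riccati recursion, estimates the resulting formulas for states, controls, and multipliers, and integrates directional derivatives of the solution map. Na and Anitescu [9] extended the Riccati approach to nonlinear problems.

The most compact alternative we know is due to Shin, Anitescu, and Zavala. They split a perturbation into pieces with constant active set and show that the inverse of each Karush–Kuhn–Tucker (KKT) matrix decays away from the diagonal [10], in the tradition of [4]. This requires horizon-independent bounds on the singular values of those matrices. The bounds follow from uniform second-order conditions and constraint qualifications [11], which in turn follow from observability and controllability [13]. The rate is then expressed through a KKT condition number. Other approaches use exponentially weighted estimates for a continuous-time optimality system [6] or hyperbolicity near a steady state [8].

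We instead regard the objective as a squared distance, so that fixing the active set turns the problem into an orthogonal projection. Beyond the support of the vector being projected, the projection costs no more than a trajectory that steers to zero. This makes its blocks below the diagonal decay, and self-adjointness gives the blocks above the diagonal. The one estimate bounds both the solutions and their differences. We need no Riccati recursion, KKT matrix estimate, constraint qualification, or differentiability theorem, and we obtain a rate $\gamma<\rho$.

Several ingredients are known. The contraction of the remaining cost along an optimal trajectory is a standard stability argument; see [15] and [14, Proposition 2.8], and see [7] for a related comparison argument in space. Decay of orthogonal projections is a classical tool for finite element spaces [3, 5]. A null-space reduction based on controllability is used in [12] for single-input problems without inequalities. The steering construction and the exact boundary data below come from [14, Propositions 2.7 and 3.3], as does the final passage from solutions to costs. The splitting of a segment by active sets is standard in parametric quadratic programming [2] and serves the same purpose in [10]. Our contribution is the reduction of the sensitivity analysis to Propositions 2.4 and 2.5. No cited result is used in the proofs.

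Section 2 proves the projection estimate and applies it to a single box constrained problem. Section 3 defines the decomposition and proves the error bounds.

## 2. The linear-quadratic problem on an interval.

All time intervals consist of integers. The following conditions on the data are in force throughout; they are those of [14, Assumptions 2.1 and 2.12].

*Assumption* 2.1. The matrices $Q_k,R_k$ are symmetric, and there are positive constants, independent of $k,n_1,n_2$, such that

(a) $\|A_k\|_2\le C_A$ and $\|B_k\|_2\le C_B$;

(b) $\lambda_QI\preceq Q_k\preceq C_QI$ and $\lambda_RI\preceq R_k\preceq C_RI$;

(c) $\|l_k\|_2,\|b_k\|_2\le U$ and $\|x^0\|_2,\|d_k\|_2\le D$.

Fix $[a,e]\subset[n_1,n_2]$ with $a<e$. A *path* is any sequence $z=(z_k)_{k=a}^e$ with $z_k=(x_k,u_k)\in\mathbb R^n\times\mathbb R^m$ and $u_e=0$. It is a *trajectory* if $x_{k+1}=A_kx_k+B_ku_k$ for $a\le k<e$. We give paths the inner product whose norm is

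$$
\|z\|^2=\sum_{k=a}^e|z_k|^2,\qquad |z_k|^2=x_k^TQ_kx_k+u_k^TR_ku_k.
$$

The stage norms $|\cdot|$ are uniformly equivalent to the Euclidean norm $\|\cdot\|_2$. With $r_k=(d_k,0)$, the objective of (1.1) on $[a,e]$ is $\|z-r\|^2$.

### 2.1. A fixed index set.

An *index set* is a sequence $\mathcal I=(I_k)_{a\le k<e}$ of subsets of $\{1,\dots,m\}$. Coordinates outside $I_k$ are called *free*. We write $\tilde u_k$ for $u_k$ with its free coordinates set to zero, and $\hat B_k$ for the matrix formed by the free columns of $B_k$.

**Definition 2.2.** The index set $\mathcal I$ is *uniformly completely controllable*, or $\mathrm{UCC}(\lambda_C,t)$, if for every $a\le k\le e-t$ the matrix

$$
\mathcal C_k=\begin{bmatrix}\hat B_{k+t-1}&A_{k+t-1}\hat B_{k+t-2}&\cdots&A_{k+t-1}\cdots A_{k+1}\hat B_k\end{bmatrix}
$$

satisfies $\mathcal C_k\mathcal C_k^T\succeq\lambda_CI$.

The number $\lambda_C>0$ and the integer $t\ge1$ are fixed from now on. Put $\nu=C_A^t/\sqrt{\lambda_C}$, $M=C_B\sum_{j=0}^{t-1}C_A^j$, and

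$$
\beta=C_Q\Big(1+\sum_{j=1}^{t-1}(C_A^j+M\nu)^2\Big)+C_R\nu^2,\qquad
\gamma=\sqrt{1-\frac{\lambda_Q}{\beta}},\qquad
\rho=\frac1{\sqrt{1+\lambda_Q/\beta}}.\tag{2.1}
$$

Here $\beta$ and $\rho$ are exactly the constants of [14]. Since $\beta>\lambda_Q$, we have $0<\gamma<\rho<1$.

A constant is *uniform* if it depends only on $\lambda_C$, $t$, and the constants in Assumption 2.1. The letter $C$ denotes a uniform constant that may change from line to line.

In this subsection $\mathcal I$ is a fixed $\mathrm{UCC}(\lambda_C,t)$ index set. Define the linear space

$$
H=\{\text{trajectories with }x_a=0\text{ and }\tilde u_k=0\text{ for }a\le k<e\},
$$

and let $\Pi$ be the orthogonal projection onto $H$. Controllability enters only through the next lemma.

**Lemma 2.3.** *For each $k\in[a,e]$ and $\xi\in\mathbb R^n$ there is a path $T_k\xi$ that has state $\xi$ at time $k$, obeys the dynamics from time $k$ on, uses only free controls, vanishes outside $[k,k+t-1]$, and satisfies*

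$$
\|T_k\xi\|^2\le\beta\|\xi\|_2^2.
$$

*Proof.* If $k+t\le e$, choose the free controls at times $k+t-1,\dots,k$ to be the blocks of

$$
-\mathcal C_k^T(\mathcal C_k\mathcal C_k^T)^{-1}A_{k+t-1}\cdots A_k\,\xi,
$$

and set all other controls to zero. This vector has norm at most $\nu\|\xi\|_2$ and brings the state to zero at time $k+t$. If $k+t>e$, set all controls to zero. In both cases the state at time $k+j\le e$, for $1\le j<t$, has norm at most $(C_A^j+M\nu)\|\xi\|_2$. Adding the stage costs gives the bound. ∎

**Proposition 2.4.** *If a path $f$ vanishes at all times other than $j$, then*

$$
|(\Pi f)_k|\le\gamma^{|k-j|-1}\|f\|,\qquad a\le k\le e.
$$

*Proof.* Let $z=\Pi f$, with states $x_k$, and put $E_k=\sum_{q=k}^e|z_q|^2$, with $E_{e+1}=0$. Then $E_k\le\|f\|^2$ for every $k$, which settles the case $k=j$.

Let $j<k\le e$. The path that equals $z$ before time $k$ and $T_kx_k$ from time $k$ on belongs to $H$, so it is no closer to $f$ than $z$ is. Since $f$ vanishes from time $k$ on,

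$$
E_k\le\|T_kx_k\|^2\le\frac{\beta}{\lambda_Q}|z_k|^2=\frac{\beta}{\lambda_Q}(E_k-E_{k+1}).
$$

Hence $E_{k+1}\le\gamma^2E_k$. Iterating from $j+1$ gives $|z_k|^2\le E_k\le\gamma^{2(k-j-1)}\|f\|^2$.

Thus the block $\Pi_{kj}$ of $\Pi$, which maps stage $j$ to stage $k$, has norm at most $\gamma^{k-j-1}$ whenever $k>j$. The stages are mutually orthogonal and $\Pi$ is self-adjoint, so $\Pi_{jk}=\Pi_{kj}^*$ has the same norm. This gives the remaining case. ∎

The next estimate accounts for a nonzero initial state and nonzero fixed controls. We will apply it to solutions and to differences of solutions.

**Proposition 2.5.** *Let $z=(x_k,u_k)_{k=a}^e$ be a trajectory and let $r$ be any path with $z-r\perp H$. Then, for $a\le k\le e$,*

$$
|z_k|\le C\Big(\gamma^{k-a}\|x_a\|_2+\sum_{j=a}^{e}\gamma^{|k-j|}|r_j|+\sum_{j=a}^{e-1}\gamma^{|k-j|}\|\tilde u_j\|_2\Big).\tag{2.2}
$$

*Proof.* For $a\le j<e$, let $y^j$ be the trajectory that vanishes before time $j$, equals $(0,\tilde u_j)$ at time $j$, and equals $T_{j+1}(B_j\tilde u_j)$ afterward. It vanishes outside $[j,j+t]$, and $\|y^j\|\le C\|\tilde u_j\|_2$.

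The trajectory $y=T_ax_a+\sum_jy^j$ has the same initial state and the same fixed controls as $z$. Hence $(I-\Pi)(z-y)=0$. Adding $\Pi(z-r)=0$ gives

$$
z=\Pi r+(I-\Pi)\Big(T_ax_a+\sum_{j=a}^{e-1}y^j\Big).\tag{2.3}
$$

By Proposition 2.4 and the triangle inequality, a path $f$ that vanishes outside $[j,j+t]$ satisfies

$$
|f_k|+|(\Pi f)_k|\le(t+2)\gamma^{|k-j|-t-1}\|f\|.
$$

Apply this in (2.3) to each stage of $r$, to $T_ax_a$, and to each $y^j$. ∎

### 2.2. The box constrained problem.

Consider (1.1) on $[a,e]$ with an arbitrary initial state and arbitrary references. After the states are eliminated, the objective is a strictly convex function of the controls on a compact box, so there is a unique solution. Its *active set* is the index set of the control coordinates that attain a bound.

For any trajectory $z$, define the adjoint variables $\phi_{e-1},\dots,\phi_{a-1}$ and the vectors $g_j$ by

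$$
\begin{aligned}
\phi_{e-1}&=2Q_e(x_e-d_e),\\
\phi_{j-1}&=2Q_j(x_j-d_j)+A_j^T\phi_j,\qquad g_j=2R_ju_j+B_j^T\phi_j,\qquad a\le j<e.
\end{aligned}\tag{2.4}
$$

Suppose a path $w=(\xi_j,v_j)_{j=a}^e$ vanishes before time $k$ and obeys the dynamics from time $k$ on. For $k\le j<e$, stage $j$ contributes $\phi_{j-1}^T\xi_j-\phi_j^T\xi_{j+1}+g_j^Tv_j$ to $2\langle z-r,w\rangle$, and stage $e$ contributes $\phi_{e-1}^T\xi_e$. The sum telescopes:

$$
2\langle z-r,w\rangle=\phi_{k-1}^T\xi_k+\sum_{j=k}^{e-1}g_j^Tv_j.\tag{2.5}
$$

Taking $k=a$ and $\xi_a=0$ shows that $g$ is the gradient of the objective with respect to the controls. By convexity, a feasible trajectory is optimal if and only if, for every time $j$ and coordinate $c$,

$$
g_j(c)\ge0\ \text{ when }u_j(c)<b_j(c),\qquad g_j(c)\le0\ \text{ when }u_j(c)>l_j(c).\tag{2.6}
$$

At the solution, $g_j$ therefore vanishes on the free coordinates. With $H$ defined by the active set, (2.5) gives

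$$
z-r\perp H.\tag{2.7}
$$

**Lemma 2.6.** *Suppose the initial state and all references have Euclidean norm at most $D$, and the active set of the solution $z$ is $\mathrm{UCC}(\lambda_C,t)$. Then $|z_k|\le C$ and $\|\phi_{k-1}\|_2\le C$ for $a\le k\le e$.*

*Proof.* The box constraints give $\|\tilde u_j\|_2\le2U$. The first bound follows from (2.7) and (2.2) by summing geometric series. For the second, take $w=T_k\phi_{k-1}$ in (2.5). This path uses only free controls and occupies at most $t$ stages, so

$$
\|\phi_{k-1}\|_2^2=2\langle z-r,w\rangle\le2\sqrt{t\beta}\,\max_j|z_j-r_j|\,\|\phi_{k-1}\|_2\le C\|\phi_{k-1}\|_2.\qquad∎
$$

## 3. Accuracy of the temporal decomposition.

Let $n_2-n_1=n_0p$ and $0<\Omega<p$, where $n_0,p,\Omega$ are positive integers. For $i=1,\dots,n_0$, the $i$th subinterval and its embedding region are

$$
\begin{aligned}
S_i&=[n_1+(i-1)p,\ n_1+ip],\\
F_i&=[a_i,e_i]=[n_1+(i-1)p-\Omega,\ n_1+ip+\Omega]\cap[n_1,n_2].
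\end{aligned}
$$

**Definition 3.1.** For $\theta=(\theta^{(h)},\theta^{(d)})\in\mathbb R^{2n}$, problem $P^i_\theta$ is (1.1) posed on $F_i$, with initial state $\theta^{(h)}$ and with the last reference $d_{e_i}$ replaced by $\theta^{(d)}$.

Let $z^*=(x_k^*,u_k^*)_k$ be the solution of (1.1), and let $\phi^*$ be its adjoint variables. Given guesses $h_i^0$ for the initial states, with $h_1^0=x^0$, set

$$
\theta_0(i)=(h_i^0,\ d_{e_i}),\qquad
\theta_1(i)=\Big(x^*_{a_i},\ x^*_{e_i}-\tfrac12Q_{e_i}^{-1}\phi^*_{e_i-1}\Big),\tag{3.1}
$$

and $\theta_s(i)=(1-s)\theta_0(i)+s\theta_1(i)$ for $0\le s\le1$.

The decomposition computes the solution $z^i$ of each $P^i_{\theta_0(i)}$. Let $S_i'$ be $S_i$ without its right endpoint for $i<n_0$, and let $S'_{n_0}=S_{n_0}$. These sets partition $[n_1,n_2]$. The optimal value $J^*$ is approximated by $\sum_iJ_i$, where

$$
J^*=\sum_{k=n_1}^{n_2}|z_k^*-r_k|^2,\qquad J_i=\sum_{k\in S_i'}|z_k^i-r_k|^2,\qquad r_k=(d_k,0).
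$$

The remaining hypotheses are, in order, Assumptions 3.2, 2.14, and 3.7 of [14].

*Assumption* 3.2.

(a) $\|h_i^0\|_2\le D$ for every $i$.

(b) The active set of (1.1) is $\mathrm{UCC}(\lambda_C,t)$.

(c) The active set of $P^i_{\theta_s(i)}$ is $\mathrm{UCC}(\lambda_C,t)$ for every $i$ and every $s\in[0,1]$.

**Lemma 3.3.** *Under Assumptions 2.1 and 3.2, the states $x^*_{a_i},\dots,x^*_{e_i}$ and controls $u^*_{a_i},\dots,u^*_{e_i-1}$ solve $P^i_{\theta_1(i)}$. The difference $\delta=\theta_1(i)-\theta_0(i)$ satisfies $\|\delta\|_2\le C$. Moreover, $\delta^{(h)}=0$ if $i=1$, and $\delta^{(d)}=0$ if $i=n_0$.*

*Proof.* These states and controls are feasible. With the terminal reference in (3.1), recursion (2.4) on $F_i$ starts from $\phi^*_{e_i-1}$. It therefore produces the same $\phi_j$ and $g_j$ as on the full horizon, and (2.6) holds. The bound on $\delta$ follows from Lemma 2.6 applied to (1.1). The last two claims follow from $h_1^0=x^0$ and $\phi^*_{n_2-1}=2Q_{n_2}(x^*_{n_2}-d_{n_2})$. ∎

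It remains to follow the solution as the boundary data move from $\theta_0(i)$ to $\theta_1(i)$.

**Proposition 3.4.** *Under Assumptions 2.1 and 3.2, there is a uniform constant $Y$ such that*

$$
\|z_k^*-z_k^i\|_2\le Y\gamma^\Omega\le Y\rho^\Omega,\qquad k\in S_i,\quad 1\le i\le n_0.
$$

*Proof.* Fix $i$ and $k\in S_i$. Let $z(s)$ be the solution of $P^i_{\theta_s(i)}$ and let $r(s)$ be its reference path. Then $z_k(0)=z_k^i$, and $z_k(1)=z_k^*$ by Lemma 3.3. The map $s\mapsto z(s)$ is continuous, because the controls are the unique minimizer, over a fixed compact box, of a function that is jointly continuous in $s$ and the controls.

Call $s$ and $s'$ equivalent if the same box inequalities are tight at $z(s)$ and $z(s')$. In that case a convex combination of $z(s)$ and $z(s')$ is feasible for the corresponding intermediate parameter and has the same tight inequalities. It also satisfies (2.6), since $g$ is linear in $(z,r)$, so it is the solution for that parameter. The finitely many equivalence classes are therefore intervals, possibly single points.

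Let $s,s'$ belong to one class. Their common active set is $\mathrm{UCC}(\lambda_C,t)$ by Assumption 3.2(c). With $H$ defined by that set, (2.7) gives

$$
\big(z(s)-z(s')\big)-\big(r(s)-r(s')\big)\perp H.
$$

The trajectory $z(s)-z(s')$ has initial state $(s-s')\delta^{(h)}$, and its fixed controls are zero. The path $r(s)-r(s')$ vanishes except at time $e_i$, where it equals $((s-s')\delta^{(d)},0)$. Proposition 2.5 yields

$$
|z_k(s)-z_k(s')|\le C|s-s'|\Big(\gamma^{k-a_i}\|\delta^{(h)}\|_2+\gamma^{e_i-k}\|\delta^{(d)}\|_2\Big)\le C\gamma^\Omega|s-s'|.\tag{3.2}
$$

The last inequality uses Lemma 3.3, together with $k-a_i\ge\Omega$ for $i>1$ and $e_i-k\ge\Omega$ for $i<n_0$.

By continuity, (3.2) holds on the closure of each class. Adding it over consecutive classes, whose lengths sum to one, gives $|z_k(1)-z_k(0)|\le C\gamma^\Omega$. The equivalence of $|\cdot|$ and $\|\cdot\|_2$ finishes the proof. ∎

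We now obtain the main theorem of [14].

**Theorem 3.5.** *Under Assumptions 2.1 and 3.2, and with $\gamma<\rho$ as in (2.1),*

$$
\Big|J^*-\sum_{i=1}^{n_0}J_i\Big|\le(n_2-n_1)X\gamma^\Omega\le(n_2-n_1)X\rho^\Omega
$$

*for a uniform constant $X$. In particular, $X$ is independent of $n_1$, $n_2$, $n_0$, and $\Omega$.*

*Proof.* Lemma 2.6 applies to $z^*$ by Assumption 3.2(b). It applies to each $z^i$ by parts (a) and (c), with $s=0$. Hence, for $k\in S_i'$, Proposition 3.4 gives

$$
\Big||z_k^*-r_k|^2-|z_k^i-r_k|^2\Big|\le|z_k^*-z_k^i|\,\big(|z_k^*|+|z_k^i|+2|r_k|\big)\le C\gamma^\Omega.
$$

Sum over the $n_2-n_1+1\le2(n_2-n_1)$ stages. ∎

Assumption 3.2(c) cannot simply be omitted. Take $x_{k+1}=2x_k+u_k$ with $-1\le u_k\le1$, $Q_k=R_k=1$, and $x^0=d_k=0$. The solution is zero, and its empty active set is $\mathrm{UCC}(1,1)$. With the guess $h_i^0=2$ for $i>1$, however, every feasible state of the $i$th subproblem is at least $2$, whatever the buffer size.

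## 4. Conclusions.

Under the assumptions of Xu and Anitescu, their error bounds for the solution and the optimal value follow from the decay of an orthogonal projection, and their rate $(1+\lambda_Q/\beta)^{-1/2}$ can be replaced by $(1-\lambda_Q/\beta)^{1/2}$. Controllability is used only to steer a state to zero at bounded cost. Self-adjointness then makes a separate analysis of the terminal perturbation unnecessary. The argument relies on a positive definite quadratic objective and on controllability along the whole segment of boundary data. It does not address linear costs, integer variables, or state constraints.

## REFERENCES

[1] C. Barrows, M. Hummon, W. B. Jones, and E. T. Hale, *Time Domain Partitioning of Electricity Production Cost Simulations*, Technical report, National Renewable Energy Laboratory, Golden, CO, 2014.

[2] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, *The explicit linear quadratic regulator for constrained systems*, Automatica, 38 (2002), pp. 3–20.

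[3] M. Crouzeix and V. Thomée, *The stability in $L_p$ and $W_p^1$ of the $L_2$-projection onto finite element function spaces*, Math. Comp., 48 (1987), pp. 521–532.

[4] S. Demko, W. F. Moss, and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984), pp. 491–499.

[5] J. Douglas, Jr., T. Dupont, and L. Wahlbin, *The stability in $L^q$ of the $L^2$-projection into finite element function spaces*, Numer. Math., 23 (1975), pp. 193–197.

[6] L. Grüne, M. Schaller, and A. Schiela, *Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations*, J. Differential Equations, 268 (2020), pp. 7311–7341.

[7] L. Grüne and M. Sperl, *Decaying Sensitivity of the Zero Solution for a Class of Nonlinear Optimal Control Problems*, arXiv:2602.05020, 2026.

[8] P. C. Huang and Z. Song, *Horizon-Uniform Sensitivity and Decay of Terminal Reward Perturbations in Discrete-Time Pontryagin Systems*, arXiv:2606.17762, 2026.

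[9] S. Na and M. Anitescu, *Exponential decay in the sensitivity analysis of nonlinear dynamic programming*, SIAM J. Optim., 30 (2020), pp. 1527–1554.

[10] S. Shin, M. Anitescu, and V. M. Zavala, *Overlapping Schwarz Decomposition for Constrained Quadratic Programs*, arXiv:2003.07502, 2020.

[11] S. Shin, M. Anitescu, and V. M. Zavala, *Exponential decay of sensitivity in graph-structured nonlinear programs*, SIAM J. Optim., 32 (2022), pp. 1156–1183.

[12] S. Shin, T. Faulwasser, M. Zanon, and V. M. Zavala, *A Parallel Decomposition Scheme for Solving Long-Horizon Optimal Control Problems*, arXiv:1903.01055, 2019.

[13] S. Shin and V. M. Zavala, *Controllability and observability imply exponential decay of sensitivity in dynamic optimization*, IFAC-PapersOnLine, 54(6) (2021), pp. 179–184.

[14] W. Xu and M. Anitescu, *Exponentially accurate temporal decomposition for long-horizon linear-quadratic dynamic optimization*, SIAM J. Optim., 28 (2018), pp. 2541–2573.

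[15] W. Zhang, J. Hu, and A. Abate, *On the value functions of the discrete-time switched LQR problem*, IEEE Trans. Automat. Control, 54 (2009), pp. 2669–2674.
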